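# The Optimal KL Coefficient in PAC-Bayes Risk Bounds for General Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which losses of a convex combination of classifiers satisfy the PAC-Bayes-kl inequality, and with which coefficient in front of the KL divergence. For a loss $\varphi:[0,1]\to[0,1]$ of the fraction of erring voters, let $\kappa(\varphi)$ be the supremum of $\mathrm{kl}(\varphi(q)\|\varphi(p))/\mathrm{kl}(q\|p)$. We prove that, for every loss, the best coefficient lies between $\kappa(\varphi)$ and $C\kappa(\varphi)$, where $C$ is a universal constant. The loss need not be rescaled, monotone or differentiable, and no logarithmic factor multiplies the KL divergence.

## 1 Introduction

The PAC-Bayes theorem [2, 3] controls the binary KL divergence between the empirical and true risks of a Gibbs classifier. It therefore gives a fast rate when the empirical risk is small. Germain, Lacasse, Laviolette and Marchand [1] extended it to nonlinear losses of a convex combination of classifiers. They expand the loss in a Taylor series and read it as the Gibbs risk of a random tuple of voters. This has two costs. The loss is shrunk by the sum $c$ of its absolute Taylor coefficients, and the KL divergence is multiplied by the mean length $\overline k$ of the tuple. For the sigmoid loss of slope $\beta$, the factor $c$ is infinite once $\beta\ge\pi/2$.

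Later work has treated other families of losses. Tuples of fixed length give kl bounds for particular polynomials, such as the tandem loss [4, 5] and the binomial loss [6]. Rademacher contraction covers all Lipschitz losses, but at the slow rate $\sqrt{\mathrm{KL}/m}$ for $m$ examples [7, 8]. Smooth nonnegative losses have fast rates with additional logarithmic factors [9], and smoothness has also been used to derandomize PAC-Bayes bounds [10]. For the zero-one margin loss [11], tight bounds are now known for finite classes [12] and, at zero empirical margin loss, for VC classes [13]. These results do not say which losses satisfy the inequality of [1], or how small its coefficient can be for a given loss.

We answer the first question exactly and the second up to a universal constant (Theorems 2 and 3). The main new tool is an inequality in which one KL divergence pays for tuples of all lengths at once (Lemma 1). It lets us use longer tuples where the loss is smaller without paying for the number of lengths used.

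## 2 Basic Definitions and Motivation

Examples $z=(\mathbf x,y)\in\mathcal X\times\{-1,+1\}$ are drawn independently from a distribution $D$, and $S=(z_1,\dots,z_m)$ is the training sequence. The set $\mathcal H$ of binary classifiers is a standard Borel space, and $h(\mathbf x)$ is jointly measurable. We fix a prior $P$ on $\mathcal H$. For a posterior $Q$, let
$$W_Q(z)=\Pr_{h\sim Q}\big(h(\mathbf x)\ne y\big).$$
The convex combination defined by $Q$ has margin $1-2W_Q(z)$. A *loss* is a function $\varphi:[0,1]\to[0,1]$, with expected and empirical values
$$\zeta_Q=\mathop{\mathbf E}_{z\sim D}\varphi(W_Q(z)),\qquad \widehat\zeta_Q=\frac1m\sum_{i=1}^m\varphi(W_Q(z_i)).$$

Let $\mathrm{kl}(q\|p)$ be the KL divergence between Bernoulli distributions of means $q$ and $p$. We call $\overline k\ge0$ a *valid coefficient* for $\varphi$ if there is a sequence $r_m\to0$ such that, for all $\mathcal H,P,D$ and $m$,
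$$\Pr_{S\sim D^m}\Big(\forall Q:\ \mathrm{kl}(\widehat\zeta_Q\|\zeta_Q)\le\frac{\overline k\,\mathrm{KL}(Q\|P)}m+r_m\Big)\ge\frac12. \tag{1}$$

The main theorem of [1] concerns the rescaled losses
$$\varphi(q)=\frac12+\frac1{2c}\sum_{k\ge1}g(k)(2q-1)^k,\qquad c=\sum_{k\ge1}|g(k)|. \tag{2}$$
It gives the coefficient $\overline k=\frac1c\sum_kk|g(k)|$, with remainder $\frac1m\ln\frac{m+1}\delta$ at confidence $1-\delta$.

We will show that the right quantity is
$$\kappa(\varphi)\overset{\rm def}=\sup_{q\in[0,1],\ p\in(0,1),\ q\neq p}\frac{\mathrm{kl}(\varphi(q)\|\varphi(p))}{\mathrm{kl}(q\|p)}. \tag{3}$$

A better choice of random tuple would not be enough to show this. The mean of a $[0,1]$-valued function of $k$ error bits is a polynomial in $W_Q$ whose derivative is bounded by $k$. Every loss represented by a tuple of finite mean length is therefore continuously differentiable. In contrast, $\kappa(\varphi)$ is finite for many losses with corners (Section 4).

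We will use three elementary facts. First, with $d(a,b)=a\ln(a/b)-a+b$,
$$\mathrm{kl}(a\|b)=d(a,b)+d(1-a,1-b),\qquad(\sqrt a-\sqrt b)^2\le d(a,b)\le\frac{(a-b)^2}b. \tag{4}$$
Second, if $Y$ is the mean of $k$ independent Bernoulli($q$) bits, Chernoff's bound gives
$$\Pr\big(\mathrm{kl}(Y\|q)\ge x\big)\le2e^{-kx}. \tag{5}$$
Third, let $\rho(q,p)=\max\{|\sqrt q-\sqrt p|,\,|\sqrt{1-q}-\sqrt{1-p}|\}\le1$, and write $\kappa=\kappa(\varphi)$. Then
$$\big|\sqrt{\varphi(q)}-\sqrt{\varphi(p)}\big|\le\sqrt{8\kappa}\,\rho(q,p). \tag{6}$$
To see this, let $p\ne q$ and $w=(p+q)/2$. By (4), both $\mathrm{kl}(q\|w)$ and $\mathrm{kl}(p\|w)$ are at most $\frac{(q-p)^2}4\big(\frac1w+\frac1{1-w}\big)\le2\rho^2$. So $\sqrt{\varphi(q)}$ and $\sqrt{\varphi(p)}$ are both within $\sqrt{2\kappa}\,\rho$ of $\sqrt{\varphi(w)}$.

## 3 An Optimal PAC-Bayes Risk Bound for Convex Combinations of Classifiers

In Sections 3.1 to 3.3 we assume $0<\kappa<\infty$. All maxima over $Q$ there range over an arbitrary finite set of posteriors with $\mathrm{KL}(Q\|P)<\infty$. We write $h^k=(h_1,\dots,h_k)$.

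### 3.1 One KL Divergence for Tuples of All Lengths

Applying the change of measure of [1] separately to several lengths charges $\mathrm{KL}(Q\|P)$ once per length. The next lemma charges it once in total, provided that different lengths use independent randomness. Its proof rests on the standard concavity of mutual information in the number of observations. The telescoping step is in the spirit of converse proofs for degraded broadcast channels [14].

**Lemma 1** *Let $k$ range over a finite set of integers $k\ge\kappa$, and let the random elements $\omega_k$ be independent. Let $L_k(\omega_k,h^k)>0$ satisfy $\mathbf E_{\omega_k}L_k(\omega_k,h^k)=1$ for every $h^k$. Assume that $|\ln L_k|$ is bounded by a function of $\omega_k$ having all exponential moments. Then*
$$\mathbf E\exp\max_Q\Big[\sum_k\frac\kappa k\mathop{\mathbf E}_{h^k\sim Q^k}\ln L_k(\omega_k,h^k)-\kappa\,\mathrm{KL}(Q\|P)\Big]\le1.$$

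**Proof** Let $\mu=\bigotimes_k\mu_k$ be the law of $\omega=(\omega_k)_k$. Let $U(\omega)$ be the maximum and $\widehat Q(\omega)$ the first maximizer in a fixed order. Put $Z=\mathbf E_\mu e^U$ and $d\nu=e^Ud\mu/Z$. Then
$$\ln Z=\mathbf E_\nu U-\mathrm{KL}(\nu\|\mu).$$
By the chain rule, $\mathrm{KL}(\nu\|\mu)=\sum_k\Delta_k$. Here $\Delta_k\ge0$ is the expected divergence from $\mu_k$ of the conditional law of $\omega_k$ given $\omega_{<k}$.

From now on, draw $\omega\sim\nu$ and then draw $h_1,h_2,\dots$ independently from $\widehat Q(\omega)$. For a function $V$ of $\omega$, define
$$A_k(V)=\tfrac1k\,I(\widehat Q;h^k\mid V),$$
where $I$ is mutual information. It is finite because $\widehat Q$ takes finitely many values. Conditional independence gives
$$I(\widehat Q;h_{j+1}\mid h^j,V)=I(\widehat Q;h_1\mid V)-I(h_{j+1};h^j\mid V).$$
By exchangeability, this is nonincreasing in $j$. Since $A_k(V)$ is the average of these terms over $0\le j<k$, it is nonincreasing in $k$.

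Apply the Donsker–Varadhan inequality to $\omega_k$, conditionally on $(\omega_{<k},h^k)$. This gives
$$\mathbf E\ln L_k\le\Delta_k+I(\omega_k;h^k\mid\omega_{<k})=\Delta_k+k\big[A_k(\omega_{<k})-A_k(\omega_{\le k})\big].$$
The equality holds because $h^k$ is independent of $\omega$ given $\widehat Q$.

If $k'$ is the next length after $k$, then $A_{k'}(\omega_{<k'})\le A_k(\omega_{\le k})$. So the brackets telescope, and their sum is at most $I(\widehat Q;h_1)\le\mathbf E\,\mathrm{KL}(\widehat Q\|P)$. Consequently
$$\mathbf E_\nu U\le\sum_k\frac\kappa k\Delta_k\le\mathrm{KL}(\nu\|\mu),$$
and $\ln Z\le0$. ∎

### 3.2 Tuples that Dominate the Increments of the Loss

A *statistic* $f$ is a real function of $k(f)$ bits. We write $\mathbf E_qf$ for its mean when the bits are independent Bernoulli($q$). We write $f(h^k,z)$ for its value on the error bits of $h_1,\dots,h_k$ at $z$. Under $Q^k$, these bits are independent Bernoulli($W_Q(z)$).

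We will build statistics whose means vary at least as fast as $\varphi$, and whose second moments are small where $\varphi$ is small. The first step is to detect the size of the loss. For each *level* $a\in\{1,\frac12,\frac14,\dots\}$, let $Y$ be the mean of $k_a=\lceil32\kappa/a\rceil$ bits, and define
$$G_a=\mathbf 1\{\varphi(Y)>a/8\},\qquad\chi_a(q)=\mathbf E_qG_a.$$

**Lemma 2** *If $\varphi(q)\ge a/2$, then $\chi_a(q)\ge0.96$. Moreover, $\sum_aa\chi_a(q)\le100\,\varphi(q)$ for every $q$.*

**Proof** By (3) and (5),
$$\Pr\big(\mathrm{kl}(\varphi(Y)\|\varphi(q))\ge x\big)\le2e^{-32x/a}.$$
This also holds for $q\in\{0,1\}$, where $Y=q$.

If $\varphi(q)\ge a/2$ and $G_a=0$, the divergence is at least $(\sqrt{a/2}-\sqrt{a/8})^2=a/8$. This has probability at most $2e^{-4}<0.04$.

Now let $b=8e\varphi(q)$. If $a>b$ and $G_a=1$, the divergence is at least $d(a/8,\varphi(q))\ge\frac a8\ln\frac ab$. Hence $\chi_a(q)\le2(b/a)^4$, and
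$$\sum_aa\chi_a(q)\le\sum_{a\le b}a+2b\sum_{a>b}(b/a)^3\le\tfrac{30}7b\le100\,\varphi(q).\qquad∎$$

**Lemma 3** *There is a universal constant $C_1$ and a countable family $\mathcal F$ of statistics, all with $k(f)\ge\kappa$, such that:*

1. *for all $p,q$, some $f\in\mathcal F$ satisfies $|\mathbf E_qf-\mathbf E_pf|\ge|\varphi(q)-\varphi(p)|$;*
2. *for all $q$, we have $\sum_{f\in\mathcal F}k(f)\,\mathbf E_qf^2\le C_1\kappa\,\varphi(q)$.*

**Proof** *Construction.* Fix a level $a$. Let $s$ be the power of $1/2$ with $s\le\min\{1,\sqrt{a/\kappa}\}<2s$. Then $k_a\le32/s^2$. Cover $(0,1]$ by *cells* $[u,u+r]$ of two kinds:

- regular cells, with $r=s$ and $u=js$ for an integer $1\le j<1/s$;
- boundary cells, with $u=r=s2^{-i}$ for an integer $i\ge1$.

In both cases $r\le u$ and $r\le s$.

For each cell, take three disjoint blocks of bits. The first block has $k_a$ bits and determines $G_a$. The other two have $4/r^2$ bits each, with means $Y'$ and $Y''$. The total length is at most $40/r^2$. Put
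$$B=\mathbf 1\{Y'>0,\ |\sqrt{Y'}-u|<2r\}.$$
The family contains, for each level and each of its cells,
$$f_0=60\sqrt{a\kappa}\;r\,G_aB,\qquad f_1=60\sqrt{a\kappa}\;G_aB\,\frac{Y''-u^2}u.$$
It also contains their mirror images, in which $Y',Y''$ are replaced by $1-Y',1-Y''$. Finally, it contains one statistic $f_*=60\sqrt{a\kappa}\,sG_a$ of length $k_a$ per level. All lengths are at least $k_a\ge\kappa$.

*Property 1.* Suppose $\varphi(p)<\varphi(q)$. Choose the level with $a/2<\varphi(q)\le a$, and write $\rho=\rho(q,p)$. The difference $\varphi(q)-\varphi(p)$ is at most $a$ and, by (6), at most $2\sqrt{8a\kappa}\,\rho$. Either $a<2s\sqrt{a\kappa}$ or $s=1\ge\rho$, so
$$|\varphi(q)-\varphi(p)|\le6\sqrt{a\kappa}\,\min\{\rho,s\}.$$
After dropping the factor $60\sqrt{a\kappa}$, it is thus enough to find a statistic whose means at $p$ and $q$ differ by at least $\min\{\rho,s\}/10$.

We have $\chi_a(q)\ge0.96$. If $\chi_a(p)\le3/4$, then $f_*$ works. Otherwise $\chi_a>3/4$ at both points, and this is all that we use below. By exchanging the points and mirroring if necessary, we may assume $\rho=\sqrt q-\sqrt p$.

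Take a cell containing $\sqrt q$. Then $\min\{\rho,s\}\le2r$, because either $r=s$ or $\sqrt q\le2r$. The event $|\sqrt{Y'}-\sqrt q|<r$ implies $B=1$, so (4) and (5) give $\mathbf E_qB\ge0.96$. Define
$$\gamma(w)=\mathbf E_w[G_aB],\qquad \ell(w)=(w-u^2)/u.$$
The normalized means of $f_0$ and $f_1$ are $r\gamma$ and $\gamma\ell$, and $\gamma(q)\ge0.72$.

If $\gamma(p)\le1/2$, then $r|\gamma(q)-\gamma(p)|\ge r/5$ and $f_0$ works. Otherwise we use $\ell(q)-\ell(p)\ge\rho$ and $0\le\ell(q)\le3r$ to get
$$\frac\rho2\le\gamma(p)\big(\ell(q)-\ell(p)\big)\le|\gamma(q)\ell(q)-\gamma(p)\ell(p)|+3r|\gamma(q)-\gamma(p)|.$$
So $f_0$ or $f_1$ gives a difference of at least $\rho/8$.

*Property 2.* Fix a level and a cell, and put $v=\sqrt q$ and $\xi=|v-u|/r$. Since $v/u\le1+\xi$,
$$r^2+\mathbf E_q\Big(\frac{Y''-u^2}u\Big)^2\le r^2\Big[1+\frac{(1+\xi)^2}4+\xi^2(2+\xi)^2\Big]\le2r^2(1+\xi)^4.$$
The contribution of $f_0$ and $f_1$ to the sum is therefore at most
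$$80\cdot60^2\,a\kappa\,\chi_a(q)\,(1+\xi)^4\,\mathbf E_qB.$$
By a union bound over the bits, and by (4) and (5),
$$\mathbf E_qB\le\min\big\{4v^2/r^2,\ 2e^{-4(\xi-2)_+^2}\big\}.$$

The boundary cells with $r\ge v$ have $\xi\le1$, and their values of $4v^2/r^2$ sum to at most $16/3$. Among the other cells, at most two regular cells and one boundary cell have $\xi$ in a given interval $[j,j+1)$. Hence
$$\sum_{\rm cells}(1+\xi)^4\,\mathbf E_qB\le\frac{256}3+6\sum_{j\ge0}(j+2)^4e^{-4(j-2)_+^2},$$
which is a universal constant. The same bound holds for the mirror images, with $v=\sqrt{1-q}$. The statistic $f_*$ contributes at most $32\cdot60^2a\kappa\chi_a(q)$.

Each level thus contributes at most a universal multiple of $a\kappa\chi_a(q)$. Lemma 2 bounds the sum over levels. ∎

### 3.3 Exponential Moments

To pass from these statistics to the loss, we use an exponential form of the Sudakov–Fernique inequality. Its proof is the usual soft-maximum interpolation, as in [15].

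**Lemma 4** *Let $X,X'$ be Gaussian vectors with the same finite index set. Suppose that, for all $i,j$,*
$$\mathbf{Var}(X_i-X_j)\le\mathbf{Var}(X'_i-X'_j),\qquad\mathbf EX_i+\tfrac12\mathbf{Var}X_i\le\mathbf EX'_i+\tfrac12\mathbf{Var}X'_i.$$
*Then $\mathbf E\exp\max_iX_i\le\mathbf E\exp\max_iX_i'$.*

**Proof** For $\beta>1$, let $F(x)=(\sum_ie^{\beta x_i})^{1/\beta}$ and $w_i=e^{\beta x_i}/\sum_je^{\beta x_j}$. Then $\partial_iF=Fw_i$ and $\partial_{ij}F=F[\beta w_i\mathbf 1\{i=j\}-(\beta-1)w_iw_j]$.

Let $b$ and $\Sigma$ be the mean and covariance of $X'$ minus those of $X$. Interpolate the mean and covariance linearly from $X$ to $X'$. The derivative of $\mathbf EF$ along this path is
$$\mathbf E\,F\Big[\sum_iw_i\big(b_i+\tfrac12\Sigma_{ii}\big)+\frac{\beta-1}4\sum_{i,j}w_iw_j(\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij})\Big]\ge0.$$
Now let $\beta\to\infty$. ∎

The first inequality below will handle the case where $\widehat\zeta_Q$ is at most a constant multiple of $\zeta_Q$. Its proof uses symmetrization with an offset, in the manner of [16]. The second will handle large ratios $\widehat\zeta_Q/\zeta_Q$.

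**Theorem 1** *There is a universal constant $C_2$ such that, for every real $t$,*
$$\mathop{\mathbf E}_{S\sim D^m}\exp\max_Q\Big[tm(\zeta_Q-\widehat\zeta_Q)-C_2t^2m(\zeta_Q+\widehat\zeta_Q)-\kappa\,\mathrm{KL}(Q\|P)\Big]\le1. \tag{7}$$
*If $\sup\varphi<32\kappa$ and $\Pi$ is a Poisson process with intensity $\lambda D$, then for every $t>0$,*
$$\mathbf E\exp\max_Q\Big[\frac t{100}\sum_{z\in\Pi}\varphi(W_Q(z))-4\lambda e^t\zeta_Q-\kappa\,\mathrm{KL}(Q\|P)\Big]\le1. \tag{8}$$

**Proof of (7)** Fix $S$ and a real $\tau$, and write $\varphi_i=\varphi(W_Q(z_i))$. Choose a finite subfamily of $\mathcal F$ that has Property 1 for all pairs among the finitely many values $W_Q(z_i)$. With independent standard Gaussians $g_i$ and $g_{if}$, define
$$X_Q=\tau\sum_ig_i\varphi_i-\frac{C_1+1}2\tau^2\sum_i\varphi_i-\kappa\,\mathrm{KL}(Q\|P),$$
$$X'_Q=\sum_{i,f}\Big[\tau g_{if}\,\mathbf E_{W_Q(z_i)}f-\frac{\tau^2k(f)}{2\kappa}\,\mathbf E_{W_Q(z_i)}f^2\Big]-\kappa\,\mathrm{KL}(Q\|P).$$
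Property 1 gives the first hypothesis of Lemma 4. Property 2 and $\varphi_i^2\le\varphi_i$ give $\mathbf EX_Q+\frac12\mathbf{Var}X_Q\le\mathbf EX_Q'$, which implies the second.

Let $\omega_k=(g_{if})_{i,\,k(f)=k}$, and set
$$\ln L_k=\sum_i\sum_{f:\,k(f)=k}\Big[\frac{\tau k}\kappa g_{if}f(h^k,z_i)-\frac12\Big(\frac{\tau k}\kappa\Big)^2f(h^k,z_i)^2\Big].$$
Each $L_k$ has mean one, and $X'_Q$ is exactly the bracket in Lemma 1. Lemmas 4 and 1 give
$$\mathbf E\exp\max_QX_Q\le1. \tag{9}$$

Next take an independent sample $(z_i')$, with losses $\varphi_i'$, and independent uniform signs $\sigma_i$. By Jensen's inequality and random exchanges of $z_i$ with $z_i'$, the left side of (7) is at most
$$\mathbf E\exp\max_Q\Big[t\sum_i\sigma_i(\varphi_i'-\varphi_i)-C_2t^2\sum_i(\varphi_i'+\varphi_i)-\kappa\,\mathrm{KL}(Q\|P)\Big].$$
Write the bracket as the average of one term per sample. By the Cauchy–Schwarz inequality, the expectation is at most
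$$\mathbf E\exp\max_Q\Big[2t\sum_i\sigma_i\varphi_i-2C_2t^2\sum_i\varphi_i-\kappa\,\mathrm{KL}(Q\|P)\Big].$$
Since $\mathrm{sgn}(g_i)=\sqrt{\pi/2}\,\mathbf E[g_i\mid\mathrm{sgn}(g_i)]$, Jensen's inequality lets us replace $\sigma_i$ by $\sqrt{\pi/2}\,g_i$. We conclude from (9), with $\tau=\sqrt{2\pi}\,t$ and $C_2=\pi(C_1+1)/2$. ∎

**Proof of (8)** Fix a level $a_0$, and use the finitely many levels with $a_0\le a<64\kappa$. They satisfy $a/96\le\kappa/k_a\le a/32$. Define vectors indexed by $Q$:
$$J_a(z)_Q=\frac{t\kappa}{k_a}\chi_a(W_Q(z)),\qquad J(z)_Q=\frac t{100}\varphi(W_Q(z))\,\mathbf 1\{\varphi(W_Q(z))>a_0/2\},$$
$$b_Q=-4\lambda e^t\zeta_Q-\kappa\,\mathrm{KL}(Q\|P).$$
Every value of $\varphi$ above $a_0/2$ lies in $(a/2,a]$ for one of our levels. So Lemma 2 gives $0\le J(z)\le\max_aJ_a(z)$ coordinatewise. For $M(x)=\exp\max_Qx_Q$, it follows that
$$M(x+J(z))-M(x)\le\max_a\big[M(x+J_a(z))-M(x)\big]\le\sum_a\big[M(x+J_a(z))-M(x)\big]. \tag{10}$$

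For $\theta\in[0,1]$, take independent Poisson processes $\Pi'$ of intensity $(1-\theta)\lambda D$ and $\Pi_a$ of intensity $\theta\lambda D$. Put
$$x_\theta=b+\sum_{z\in\Pi'}J(z)+\sum_a\sum_{z\in\Pi_a}J_a(z).$$
Differentiating the Poisson weights, with an independent $z\sim D$, we obtain
$$\frac d{d\theta}\mathbf EM(x_\theta)=\lambda\,\mathbf E\Big[\sum_a\big(M(x_\theta+J_a(z))-M(x_\theta)\big)-\big(M(x_\theta+J(z))-M(x_\theta)\big)\Big].$$
This is nonnegative by (10), so $\mathbf EM(x_0)\le\mathbf EM(x_1)$.

At $\theta=1$, the variables
$$L_{(a)}=\exp\Big[t\sum_{z\in\Pi_a}G_a(h^{k_a},z)-\lambda(e^t-1)\mathop{\mathbf E}_{z\sim D}G_a(h^{k_a},z)\Big]$$
have mean one for every tuple, and they depend on independent processes. Lemma 2 gives $\sum_a\frac\kappa{k_a}\chi_a\le4\varphi$. Hence
$$(x_1)_Q\le\sum_a\frac\kappa{k_a}\mathbf E_{Q^{k_a}}\ln L_{(a)}-\kappa\,\mathrm{KL}(Q\|P).$$
Lemma 1, with $L_k=\prod_{a:\,k_a=k}L_{(a)}$, yields $\mathbf EM(x_1)\le1$. Letting $a_0\to0$ proves (8) by monotone convergence. ∎

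### 3.4 The Risk Bound

**Theorem 2** *There is a universal constant $C$ with the following property. For every loss $\varphi$ with $\kappa(\varphi)<\infty$, every $\mathcal H$, $P$, $D$ and $m\ge1$, and every $\delta\in(0,1]$,*
$$\Pr_{S\sim D^m}\left(\forall Q\text{ on }\mathcal H:\ \mathrm{kl}(\widehat\zeta_Q\|\zeta_Q)\le\frac Cm\Big[\kappa(\varphi)\,\mathrm{KL}(Q\|P)+\ln\frac{2+\log_2m}\delta\Big]\right)\ge1-\delta.$$

**Proof** If $\kappa=0$, the loss is constant and there is nothing to prove. Assume $\kappa>0$.

*Reduction to finitely many posteriors.* The posteriors with finite divergence form a separable space under the metric $\|Q-Q'\|_{TV}+|\mathrm{KL}(Q\|P)-\mathrm{KL}(Q'\|P)|$. By (6), $\zeta_Q$ and $\widehat\zeta_Q$ are continuous in this metric, and kl is lower semicontinuous. It is therefore enough to treat a countable dense set. By continuity of measure, it is enough to treat its finite subsets.

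Put $n=\lceil\log_2m\rceil$ and
$$\Lambda=\ln\frac{4n+12}\delta\le4\ln\frac{2+\log_2m}\delta,\qquad\varepsilon_Q=\frac{\kappa\,\mathrm{KL}(Q\|P)+\Lambda}m.$$
We will show that, with probability at least $1-\delta/2$, every $Q$ has $d(\widehat\zeta_Q,\zeta_Q)$ at most a universal multiple of $\varepsilon_Q$. Since $\kappa(1-\varphi)=\kappa(\varphi)$, the same then holds for $d(1-\widehat\zeta_Q,1-\zeta_Q)$, and (4) finishes the proof. We drop the subscript $Q$ where possible.

*Case 1: $\widehat\zeta\le e^{18}\zeta$.* Apply Markov's inequality to (7) for $t=\pm2^{-j}$, $0\le j\le n$. Outside an event of probability at most $(2n+2)e^{-\Lambda}$, all $Q$ and all these $t$ satisfy
$$|\zeta-\widehat\zeta|\le C_2|t|\,T+\varepsilon/|t|,\qquad\text{where }T=\zeta+\widehat\zeta.$$
If $T>\varepsilon$, then $t_*=\sqrt{\varepsilon/T}$ lies in $[(2m)^{-1/2},1)$, so the grid has a point in $[t_*,2t_*]$. This gives $(\zeta-\widehat\zeta)^2\le(2C_2+1)^2\varepsilon T$. The same inequality is trivial if $T\le\varepsilon$. By (4),
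$$d(\widehat\zeta,\zeta)\le(1+e^{18})(2C_2+1)^2\varepsilon.$$

*Case 2: $\widehat\zeta>e^{18}\zeta$.* If $\sup\varphi\ge32\kappa$, then (6) gives $\inf\varphi\ge\frac14\sup\varphi$, and this case cannot occur. We may therefore use (8).

For an integer $t\ge1$, take $\lambda=2^{t+1}m$. Call a finite multiset of examples *bad* if the maximum in (8), computed on it, exceeds $\Lambda$. Adding examples to a bad multiset keeps it bad. Let $p_t$ be the probability that $S$ is bad.

By Chebyshev's inequality, $\Pi$ has at least $2^tm$ points with probability at least $1/2$. It then contains $2^t$ independent copies of $S$. So (8) implies
$$\tfrac12\big[1-(1-p_t)^{2^t}\big]\le e^{-\Lambda}.$$
Since $2e^{-\Lambda}\le1/2$, we get $p_t\le4\cdot2^{-t}e^{-\Lambda}$. Thus, outside an event of probability at most $4e^{-\Lambda}$, all $Q$ and all integers $t\ge1$ satisfy
$$\frac t{100}\,\widehat\zeta\le8(2e)^t\zeta+\varepsilon.$$
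Letting $t\to\infty$ excludes $\zeta=0<\widehat\zeta$. Otherwise take $t=\lfloor\frac13\ln(\widehat\zeta/\zeta)\rfloor\ge6$. Then $8(2e)^t\zeta\le8e^{-t}\widehat\zeta\le t\widehat\zeta/200$, so $t\widehat\zeta\le200\varepsilon$. Hence
$$d(\widehat\zeta,\zeta)\le\widehat\zeta\ln(\widehat\zeta/\zeta)\le3.5\,t\,\widehat\zeta\le700\,\varepsilon.$$

The two exceptional events have total probability at most $(2n+6)e^{-\Lambda}=\delta/2$. ∎

### 3.5 Optimality for Every Loss

The next theorem shows that $\kappa(\varphi)$ is necessary. Up to a constant, it remains necessary if one only wants upper bounds on $\zeta_Q$, and only for posteriors of small complexity. Part 2 exploits points that are undersampled or oversampled, an idea used for margin lower bounds in [17].

**Theorem 3** *Let $\varphi:[0,1]\to[0,1]$ be any loss.*

1. *Every valid coefficient satisfies $\overline k\ge\kappa(\varphi)$.*
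2. *Fix $\eta>0$. If (1) is required only for posteriors with $\zeta_Q\ge\widehat\zeta_Q$ and $\mathrm{KL}(Q\|P)\le\eta m$, then still $\overline k\ge\kappa(\varphi)/20$.*

**Proof** Fix $q\in[0,1]$ and $p\in(0,1)$ such that $a=\varphi(q)$ and $b=\varphi(p)$ differ. Let $D$ be uniform on $n$ points labelled $+1$, and let $\mathcal H$ consist of all classifiers on these points. For a set $A$ of points, let $Q_A$ err independently at each point, with probability $q$ on $A$ and $p$ elsewhere. With $P=Q_\emptyset$, we have $\mathrm{KL}(Q_A\|P)=|A|\,\mathrm{kl}(q\|p)$.

*Part 1.* Take $n=m^2$, and let $A$ be the set of sampled points. Then $|A|\le m$, $\widehat\zeta=a$ and $|\zeta-b|\le1/m$. Let $m\to\infty$ in (1). Lower semicontinuity gives $\mathrm{kl}(a\|b)\le\overline k\,\mathrm{kl}(q\|p)$.

*Part 2.* Let $\Phi$ be the standard normal distribution function. Fix $\alpha\in(0,1/2)$, and define $u>0$ by $\Phi(-u)=\alpha$. Take $m=\lambda n$ for a large integer $\lambda$. If $a>b$, let $A$ consist of the points sampled at most $\lambda-u\sqrt\lambda$ times. If $a<b$, use the points sampled at least $\lambda+u\sqrt\lambda$ times. In both cases $\zeta\ge\widehat\zeta$, and $\mathrm{KL}(Q_A\|P)\le\eta m$ once $\lambda$ is large.

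As $n\to\infty$, the empirical distribution of the counts converges in probability to the Poisson law of mean $\lambda$. Then let $\lambda\to\infty$. In this iterated limit, the central limit theorem gives
$$\frac{\lambda\,\mathrm{KL}(Q_A\|P)}m\to\alpha\,\mathrm{kl}(q\|p),\qquad\zeta\to y\overset{\rm def}=b+\alpha(a-b),\qquad\sqrt\lambda\,(\zeta-\widehat\zeta)\to|a-b|\,\Phi'(u).$$
Since $0<y<1$, a second-order expansion of kl in (1) yields
$$\overline k\,\mathrm{kl}(q\|p)\ge\frac{\Phi'(u)^2(a-b)^2}{2\alpha\,y(1-y)}.$$

The Gaussian hazard rate $R(u)=\Phi'(u)/\Phi(-u)$ is increasing, with $R(u)\ge u$ and $R(0)^2=2/\pi$. Thus $\ln(1/\alpha)=\ln2+\int_0^uR\le2.1\,R(u)^2$, and
$$\overline k\,\mathrm{kl}(q\|p)\ge\frac{\alpha\ln(1/\alpha)\,(a-b)^2}{4.2\,y(1-y)}. \tag{11}$$

The right side of (11) and $\mathrm{kl}(a\|b)$ are both invariant under $(a,b)\mapsto(1-a,1-b)$, so assume $a>b$. If $b=0$, the right side tends to infinity as $\alpha\to0$. Otherwise take $\alpha=b/(2a)$. Then $y(1-y)\le\frac32b(1-b)$, so
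$$\overline k\,\mathrm{kl}(q\|p)\ge\frac{(a-b)^2\ln(2a/b)}{12.6\,a(1-b)}.$$
On the other hand,
$$\mathrm{kl}(a\|b)=\int_b^a\frac{a-x}{x(1-x)}\,dx\le\frac{a-b}{1-b}\ln\frac ab\le\frac{(a-b)^2}{a(1-b)}\Big(1+\ln\frac ab\Big)\le\frac{(a-b)^2\ln(2a/b)}{a(1-b)\ln2}.$$
Since $12.6/\ln2<20$, we get $\mathrm{kl}(a\|b)\le20\,\overline k\,\mathrm{kl}(q\|p)$. ∎

Theorems 2 and 3 together give the characterization.

**Corollary 1** *A loss has a valid coefficient if and only if $\kappa(\varphi)<\infty$. The infimum of its valid coefficients then lies in $[\kappa(\varphi),\,C\kappa(\varphi)]$.*

In particular, every loss of the form (2) has $\kappa(\varphi)\le\frac1c\sum_kk|g(k)|$. As $2+\log_2m\le m+1$, Theorem 2 contains the main theorem of [1] up to the factor $C$.

## 4 Bound Behavior for Specific Losses

Write $\varepsilon$ for the right side of the inequality in Theorem 2. The usual relaxation of kl gives
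$$\zeta_Q\le\widehat\zeta_Q+\sqrt{2\widehat\zeta_Q\,\varepsilon}+2\varepsilon. \tag{12}$$
To apply it, one only needs to bound the two-variable supremum (3).

### 4.1 Results for the Exponential Loss

Normalized to have maximum one, the exponential loss is $\varphi(q)=e^{-2\beta(1-q)}$. This is the probability that all voters err in a tuple whose length is Poisson with mean $2\beta$. The tuple argument of [1], applied to this representation, shows that $2\beta$ is a valid coefficient. Taking $q=1$ and $p\to1$ in (3) gives $\kappa(\varphi)\ge2\beta$. So the best coefficient is exactly $\kappa(\varphi)=2\beta$, and Part 1 of Theorem 3 can hold with equality.

### 4.2 Results for the Sigmoid Loss

If two Bernoulli distributions have log-odds $x$ and $x'$, their divergence is at most $(x-x')^2/8$. Together with Pinsker's inequality, this shows that
$$\ln\frac\varphi{1-\varphi}\ \text{ is $L$-Lipschitz}\quad\Longrightarrow\quad\kappa(\varphi)\le L^2/16. \tag{13}$$
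For $\varphi(q)=\frac12+\frac12\tanh(\beta(2q-1))$ we have $L=4\beta$. The ratio in (3) tends to $\beta^2$ as $p,q\to1/2$. Hence
$$\kappa(\varphi)=\beta^2\qquad\text{for every }\beta>0.$$
The bound of [1] has $c=\tan\beta$ and requires $\beta<\pi/2$. Contraction [7, 8] gives a deviation of order $\beta\sqrt{\mathrm{KL}/m}$, however small the empirical loss is. Inequality (12) holds at every slope, and its complexity term decreases to order $\beta^2\mathrm{KL}/m$ as the empirical loss decreases.

### 4.3 Results for Losses with Corners

The clipped exponential loss $\frac12\min\{1,e^{\beta(2q-1)}\}$ has $\kappa\le\beta^2$ by (13). It therefore satisfies Theorem 2, although no tuple of finite mean length represents it, even after rescaling.

We can also check Theorem 2 against the known theory of margins. Fix $\theta\in(0,1]$ and $\tau\in(0,1/4]$, and define $u$ by $\Phi(-u)=\tau$. Let $\varphi(q)=\Phi(-uw)$, where $w$ is $(1-2q)/\theta$ clipped to $[0,1]$. Data processing for Gaussian shifts gives $\mathrm{kl}(\Phi(x)\|\Phi(x'))\le(x-x')^2/2$. Hence
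$$\kappa(\varphi)\le u^2/\theta^2\le2\ln(1/\tau)/\theta^2.$$
This loss equals $1/2$ at nonpositive margins and $\tau$ at margins of at least $\theta$. Let $\widehat L_\theta$ be the fraction of training margins that are at most $\theta$. By (12), the error rate of the majority vote is at most
$$\widehat L_\theta+O\Big(\sqrt{(\widehat L_\theta+\tau)\,\varepsilon}+\varepsilon\Big),\qquad\varepsilon=O\Big(\frac{\ln(1/\tau)\,\mathrm{KL}(Q\|P)}{\theta^2m}+\frac1m\ln\frac{2+\log_2m}\delta\Big).$$
The logarithm in the tight margin bound of [12] thus appears here through the value of $\kappa$ for one particular loss.

## 5 Conclusion

A loss of a convex combination of classifiers satisfies the PAC-Bayes-kl inequality exactly when it expands the binary KL divergence by a bounded factor. That factor is the optimal coefficient of $\mathrm{KL}(Q\|P)$, up to a universal constant. It replaces both constants $c$ and $\overline k$ of [1].

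The constant $C$ produced by our proof is very large, so Theorem 2 settles the order of the bound but does not give a practical numerical certificate. When a loss has a short tuple representation, the bound obtained from it remains numerically better. We do not know the best value of $C$.
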